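# Limits of Convergence for On-Policy Reinforcement Learning with Stale Action Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical convergence theorems for SARSA(0) assume that actions are ranked by the current Q values, whereas implementations often use older ones. We determine how far this assumption can be relaxed for lookup tables. Suppose that the action of rank $i$ among $m$ is chosen with probability $T(i)$, and that asymptotically at most a fraction $\eta$ of any entry has been overwritten since its state was ranked. Convergence is then guaranteed in all finite problems with discount $\gamma$, under all admissible learning rates, if and only if
$$\gamma\sum_{i=1}^m\max\{T(i),\,\eta\,T(m+1-i)\}<1 .$$
For $\eta=1$ and $\gamma$ strictly above this threshold, suitably chosen lags defeat all the usual learning rates. Failure can also occur without any adversary. For every nonuniform $T$ of full support, we construct a problem, a discount near one, and a refresh interval for which periodically re-ranked SARSA(0) alternates forever between a best and a worst rank-based policy. This has high probability under ordinary, sufficiently small, decreasing learning rates.

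**Keywords:** reinforcement learning, on-policy, policy lag, rank-based exploration, counterexamples

## 1. Introduction

A reinforcement-learning agent turns value estimates into behavior, and it does not always do so immediately. It may cache its preferred actions, collect data in batches, or receive its policy from another machine (Espeholt et al., 2018). Q-learning is indifferent to such lags as long as exploration continues, and it even tolerates unboundedly outdated values inside its update (Tsitsiklis, 1994). An on-policy algorithm is more exposed, because the actions it takes enter its targets.

Singh, Jaakkola, Littman and Szepesvári (2000) proved that tabular SARSA(0) converges under two kinds of learning policy. Policies that are greedy in the limit with infinite exploration (GLIE) lead to the optimal values. Restricted rank-based randomized (RRR) policies, such as $\epsilon$-greedy, lead to the best values attainable while exploring, an objective proposed by John (1994). Both theorems tie the action choice to the *current* table. For RRR policies this is Condition 1 of their Theorem 2.

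In this paper, we find the exact extent to which that condition can be weakened. Theorems 1 and 2 establish the threshold in the abstract, and it separates the two kinds of exploration. A GLIE policy tolerates only $\eta<(1-\gamma)/\gamma$. An RRR policy tolerates $\eta\le T(m)/T(1)$ at every discount, and no larger $\eta$ has this property. The counterexample in Theorem 2 chooses both the learning rates and the lags. Theorem 3, for $\eta=1$, gives up the choice of learning rates without moving the threshold. Theorem 4, for a discount near one, also replaces the chosen lags by a periodic refresh of the whole policy.

The closest earlier work is that of Williams and Baird (1993); see also Bertsekas (2010) and Bertsekas and Yu (2012). They showed that asynchronous policy iteration, with exact backups in a chosen order, can cycle for discounts above $1/2$. This corresponds to greedy $T$ and $\eta=1$ in our formula, and Theorem 2 borrows their idea of passing an error around a ring. To our knowledge, the dependence on exploration and staleness is new, as are the failures along a single on-policy trajectory with ordinary learning rates.

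Other known failures have different causes: function approximation (Gordon, 2001), Boltzmann backups (Asadi & Littman, 2017), or Monte Carlo targets with nonuniform starts (Chen, 2026; Oliviers & Vinnicombe, 2026). The positive results of Perkins and Precup (2002) and Zou et al. (2019) allow the policy to be held fixed between improvements, but they need a Lipschitz exploration rule, which ranking is not. Weissmann et al. (2026) study stale target values in Q-learning rather than stale policies.

## 2. Solving Markov Decision Problems with Rank-Based Exploration

Consider a finite Markov decision process (MDP) with $m\ge2$ actions, transition probabilities $P^a_{ss'}$, payoffs of mean $R(s,a)$ and finite variance, and discount $0<\gamma<1$. We write $x=(s,a)$ for a pair and $\|\cdot\|$ for the maximum norm.

Fix probabilities $T(1)\ge\dots\ge T(m)\ge0$ summing to one. A *restricted policy* ranks the actions in each state and plays rank $i$ with probability $T(i)$. Let $\Pi$ be the convex hull of the permutations of $T$. For $q\in\mathbb R^m$, put
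$$\otimes q=\max_{p\in\Pi}p\cdot q,\qquad \mathcal G(q)=\operatorname*{argmax}_{p\in\Pi}p\cdot q .$$
The vertices of $\mathcal G(q)$ are the distributions obtained by sorting $q$, with ties broken arbitrarily. The equations
$$\bar Q(s,a)=R(s,a)+\gamma\sum_{s'}P^a_{ss'}\bar V(s'),\qquad \bar V(s)=\otimes\bar Q(s,\cdot)$$
have a unique solution, and sorting $\bar Q$ gives an optimal restricted policy (Singh et al., 2000, Section 3.2). If $T=(1,0,\dots,0)$, then $\bar Q=Q^*$.

### 2.1. The Update Rule

SARSA(0) performs the update
$$Q_{t+1}(x)=(1-\alpha_t(x))Q_t(x)+\alpha_t(x)\,[r_t+\gamma Q_t(s_{t+1},a_{t+1})],$$
where $\alpha_t(x)\in[0,1]$ vanishes unless $x=(s_t,a_t)$. The action $a_{t+1}$ is drawn from $\pi_t(\cdot|s_{t+1})$. Both $\alpha_t$ and $\pi_t$ are measurable with respect to the history $\mathcal F_t$ up to $(s_t,a_t)$. The rates are *admissible* if $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t^2(x)<\infty$ for every $x$, with probability one (w.p.1).

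The expected target under $\pi$ is
$$H_\pi Q(s,a)=R(s,a)+\gamma\sum_{s'}P^a_{ss'}\;\pi(\cdot|s')\cdot Q(s',\cdot).$$
Let $w_t=r_t+\gamma Q_t(s_{t+1},a_{t+1})-H_{\pi_t}Q_t(s_t,a_t)$. We collect this noise in a table defined by $W_0=0$ and $W_{t+1}(x)=(1-\alpha_t(x))W_t(x)+\alpha_t(x)w_t$.

### 2.2. Stale Learning Policies

For $0\le\eta\le1$, call a learning policy *$(T,\eta)$-stale* if there are random times $d_t(s)\le t$ such that, w.p.1, for every state $s$:

1. $d_t(s)\to\infty$;
2. the distance from $\pi_t(\cdot|s)$ to $\mathcal G(Q_{d_t(s)}(s,\cdot))$ tends to zero;
3. $\displaystyle\limsup_{t\to\infty}\Big[1-\prod_{k=d_t(s)}^{t-1}(1-\alpha_k(s,a))\Big]\le\eta$ for every action $a$.

The bracket is the fraction of the entry overwritten since the ranking was computed. RRR and GLIE policies have $d_t(s)=t$ and $\eta=0$. When $\eta=1$, the third condition is vacuous. Whenever $T(m)>0$, our counterexamples use exactly the probabilities $T$. When $T(m)=0$, they add vanishing uniform exploration.

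Let $h_k=\sum_{i\le k}T(i)$ and $l_k=\sum_{i>m-k}T(i)$, and define
$$K(T,\eta)=\sum_{i=1}^m\max\{T(i),\eta T(m+1-i)\}=\max_{0\le k\le m}\,[h_k+\eta(1-l_k)].\tag{1}$$
The two expressions agree because $T(i)-\eta T(m+1-i)$ is nonincreasing in $i$. We have $K\ge1$, with equality exactly when $\eta\le T(m)/T(1)$. Also $K(T,1)=1+D$, where $D=\max_k(h_k-l_k)$.

Greedy $T$ gives $K=1+\eta$. For $\epsilon$-greedy exploration,
$$K=1+\max\{0,\ \eta(1-\epsilon+\epsilon/m)-\epsilon/m\},\qquad K(T,1)=2-\epsilon .$$

Each example below has $k$ *good* actions and $m-k$ *bad* ones. A ranking is *upright* if the good actions come first and *inverted* if they come last. Their total probability is then $h=h_k$ or $l=l_k$, respectively.

## 3. Results

We first prove convergence below the threshold and then give the three counterexamples. Routine stochastic-approximation estimates are collected in Appendix A.

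### 3.1. Convergence of SARSA(0) below the Threshold

A stale ranking can make the error in a state's value larger than the error in any of its entries. The following lemma bounds this amplification.

**LEMMA 1.** *Let $q,v\in\mathbb R^m$ and $u\in[0,L]^m$, with $v_a\le u_a+\eta(L-u_a)$ for all $a$. If $p\in\mathcal G(q-u)$, then*
$$\otimes q-p\cdot(q-v)\le K(T,\eta)\,L .$$

**Proof:** Take $p^*\in\mathcal G(q)$. Since $p\cdot(q-u)\ge p^*\cdot(q-u)$, the left side is at most
$$p^*\cdot u+p\cdot(v-u)\le p^*\cdot u+\eta\,(L-p\cdot u).$$
For fixed $p$ and $p^*$, this is affine in $u$, so it is largest at a vertex of the cube. At a vertex with $k$ coordinates equal to $L$, it is at most $L[h_k+\eta(1-l_k)]$. ∎

**THEOREM 1.** *Suppose that $\gamma K(T,\eta)<1$. In every finite MDP, SARSA(0) with admissible rates and a $(T,\eta)$-stale learning policy satisfies $Q_t\to\bar Q$ w.p.1, and every limit point of $\pi_t(\cdot|s)$ lies in $\mathcal G(\bar Q(s,\cdot))$.*

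**Proof:** By Lemma A.1, we may fix a sample path on which the assumptions hold, $Q_t$ is bounded, and $W_t\to0$. Put
$$\Delta_t=\bar Q-Q_t,\qquad X_t=\Delta_t+W_t,\qquad e_t(s)=\bar V(s)-\pi_t(\cdot|s)\cdot Q_t(s,\cdot).$$
Then
$$X_{t+1}(s,a)=(1-\alpha_t(s,a))X_t(s,a)+\alpha_t(s,a)\,\gamma\sum_{s'}P^a_{ss'}e_t(s').\tag{2}$$

Because $\pi_t(\cdot|s)$ approaches $\Pi$, we have $e_t(s)\ge\min_xX_t(x)-o(1)$. As the rates sum to infinity, (2) shows that the finite number $z=\liminf_t\min_xX_t(x)$ satisfies $z\ge\gamma z$. Hence $z\ge0$. Let $E=\limsup_t\max_se_t(s)\ge0$ and $L=\gamma E$. By (2) again, all limit points of $\Delta_t(x)$ lie in $[0,L]$.

Choose a state $s$ and a subsequence along which $e_t(s)\to E$. Refine it so that
$$\Delta_{d_t(s)}(s,\cdot)\to u,\qquad \Delta_t(s,\cdot)\to v,\qquad \pi_t(\cdot|s)\to p,$$
and so that the overwritten fractions converge to limits $\eta_a\le\eta$. Unrolling (2) from $d_t(s)$ to $t$ gives
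$$v_a\le(1-\eta_a)u_a+\eta_aL\le u_a+\eta(L-u_a).$$
The map $\mathcal G$ has a closed graph, so $p\in\mathcal G(\bar Q(s,\cdot)-u)$. Lemma 1 yields $E\le\gamma KE$. Thus $E=L=0$ and $\Delta_t\to0$. The claim about $\pi_t$ also follows from the closed graph. ∎

### 3.2. Nonconvergence of SARSA(0) at and above the Threshold

To attain the bound of Lemma 1, we depress the good entries of a state, record the ranking, and then depress the bad entries. Three states suffice to repeat this forever.

**THEOREM 2.** *Suppose that $\gamma K(T,\eta)\ge1$ and $0<\delta<1$. There are a deterministic communicating MDP with three states, an initial table, admissible rates, and a $(T,\eta)$-stale learning policy such that, with probability at least $1-\delta$:*

1. *$Q_t$ has no limit;*
2. *at every sufficiently late time, some state has a suboptimal ranking.*

**Proof:** Since $K>1$, the maximum in (1) is attained at some $1\le k<m$, with $h>l$ and $\eta>0$. Put $\sigma=l+\eta(1-l)\in(0,1]$, so that $K=h-l+\sigma$.

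The states are the integers modulo 3, and every action leads from $s$ to $s-1$. Good actions pay $1-h$ and bad actions pay $-h$. Thus $\bar V=0$ and $\bar Q=R$. Call $\Delta=R-Q$ the *deficit*. If state $s$ holds the rank distribution $p$, put $e(s)=-p\cdot Q(s,\cdot)$. For an inverted ranking,
$$e(s)=h-l+p\cdot\Delta(s,\cdot).\tag{3}$$
Start with deficit $2/\gamma$ in every entry of state 0 and deficit zero elsewhere. All subsequent tables lie in a fixed bounded set.

*Moves.* To move some entries of state $s$ by a fraction $f<1$, give each of them the rate $\alpha$ on its next $N$ visits, where $(1-\alpha)^N=1-f$. Set all other rates to zero, and keep the ranking at $s-1$ unchanged. Each chosen deficit becomes
$$(1-f)\Delta+f\gamma e(s-1)$$
plus a martingale sum of variance $O(N\alpha^2)$. Here $N\alpha^2\to0$ as $N\to\infty$. A *full* move, with $f=1$, is approximated by taking $f\ge1/2$ close to one. If $T(m)=0$, we mix in an arbitrarily small amount of uniform exploration, so that the move ends w.p.1.

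By Chebyshev's inequality, for any $\varepsilon>0$, a move can be made accurate to within $\varepsilon$ with probability at least $1-\varepsilon$, using squared rates that sum to at most $\varepsilon$.

*Rounds.* Put $\lambda=\gamma\sigma/2$ and $\varepsilon_n=\delta\lambda^{n+3}/3$ for $n\ge-2$. Rankings are kept current, with a fixed tie-breaking rule, unless frozen. Round $n\ge0$ consists of three moves, each made with $\varepsilon=\varepsilon_n$:

1. Fully move the good entries of state $n+1$, and then freeze its ranking.
2. Move the bad entries of state $n+1$ by the fraction $\eta$.
3. Unfreeze the ranking of state $n$, and fully move all its entries.

Whether or not the moves are accurate, the rates are admissible and the policy is $(T,\eta)$-stale. All moves are accurate with probability at least $1-3\sum_{n\ge0}\varepsilon_n\ge1-\delta$. Assume that they are.

*The invariant.* Let $L_n=\gamma e(n)$ at the start of round $n$. Let $b_n$ be the target deficit of the third move of round $n-2$, with $b_0=b_1=0$. Write $\varepsilon=\varepsilon_{n-2}$. At the start of round $n$, the deficits of state $n+1$ are within $\varepsilon$ of $b_n$. For $n\ge1$, the target $b_{n+1}$ was read from these same entries under a current ranking. Since $\otimes$ is a non-expansion,
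$$|b_{n+1}-\gamma b_n|\le\varepsilon,$$
and this is trivial for $n=0$.

We claim that $\mu_n=L_n-b_n-1\ge\lambda^n$. We have $\mu_0=1$. Suppose the claim holds for $n$. After the first move, every good deficit of state $n+1$ exceeds every bad one by at least $1+\mu_n-2\varepsilon>1$. The frozen ranking is therefore inverted. After the second move, (3) gives
$$e(n+1)\ge h-l+b_n+\sigma(L_n-b_n)-2\varepsilon .$$
The third move leaves this quantity unchanged. Hence
$$\mu_{n+1}\ge\gamma K-1+\gamma\sigma\mu_n-3\varepsilon\ge2\lambda^{n+1}-\lambda^{n+1},$$
which proves the claim.

Each inverted ranking is released only after the next has been frozen, which gives the second assertion. At each state, the difference between a good and a bad deficit exceeds 1 infinitely often, and it tends to 0 along the third moves. This gives the first. ∎

### 3.3. Nonconvergence of SARSA(0) under Prescribed Learning Rates

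The preceding example switches learning on and off. We now let the learner choose its own rates. Call a learning-rate rule *sound* if, under every learning policy and for every $x$, w.p.1:

- $\sum_t\alpha_t^2(x)<\infty$;
- $\sum_t\alpha_t(x)=\infty$ on the event that all action probabilities stay bounded away from zero.

In a communicating MDP, any Robbins–Monro sequence indexed by the visit count of the pair is sound. So is $(t+1)^{-\omega}$ for $1/2<\omega\le1$. Both facts follow from the conditional Borel–Cantelli lemma.

**THEOREM 3.** *Suppose that $\gamma K(T,1)>1$. There is a finite communicating MDP with the following property. For $Q_0=0$ and every sound rule, there is a $(T,1)$-stale learning policy, with each $d_t(s)$ nondecreasing in $t$, such that w.p.1:*

1. *the rates are admissible, but $Q_t$ has no limit;*
2. *infinitely often, the rankings are those of a worst restricted policy.*

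*If in addition $T(m)>0$ and $\alpha_t(s_t,a_t)\ge c(t+1)^{-\omega}$ for some $c>0$ and $1/2<\omega<1$, then $t-d_t(s)=O(t^\omega)$ w.p.1.*

**Proof:** Choose $k$ with $h-l=D$, and choose $\zeta\in(0,1)$ with $\lambda=\gamma(1+\zeta D)>1$. Put
$$c_j=D\lambda^j,\qquad g_0=1,\qquad g_j=\zeta\gamma c_{j-1}\quad(j\ge1).$$
Then $c_0=Dg_0$ and $c_j=Dg_j+\gamma c_{j-1}$. Fix $N\ge1$ with $\gamma Dg_N>1$.

*The MDP.* The states are the nodes of a complete binary tree of height $N$ with root $o$, together with one further state $z$.

- At a node of height $j$, good actions pay $(1-h)g_j$ and bad actions pay $-hg_j$.
- From an internal node, good actions lead to the left child and bad actions to the right child.
- From a leaf, which has height 0, good actions lead to $o$ and bad actions to $z$.
- At $z$, every action pays zero. It leads to the left child of $o$ with probability $h$, and otherwise to the right child.

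For a set $U$ of nodes, consider a policy that is inverted on $U$ and upright at the other nodes. Its expected cost at a node of height $j$ is $Dg_j$ if the node is in $U$, and zero otherwise. Let $Q_U$ be its Q-value function and $J_U$ its discounted cost. At a node $v$ of height $j$, the good Q value minus the bad one is
$$A_U(v)=g_j-\gamma\,[J_U(\text{good successor})-J_U(\text{bad successor})].$$
Order the nodes so that each comes after its left subtree and before its right subtree. We need three computations.

(a) For $U=\emptyset$, we have $A_U(v)=g_j>0$ at every node.

(b) For an internal node $v$ of height $j$, let $U_v=\{u:u<v\}\setminus\{o\}$. The root is upright, so $J_{U_v}(o)=J_{U_v}(z)$. Every path from a child of $v$ reaches $\{o,z\}$ after exactly $j$ steps. The left subtree of $v$ is entirely inverted and the right subtree is entirely upright. Therefore $A_{U_v}(v)=g_j-\gamma c_{j-1}<0$.

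(c) Let $U_*$ be the set of internal nodes. Nodes of equal height have equal cost, so $J_{U_*}(o)-J_{U_*}(z)=Dg_N$. Thus $A_{U_*}=1-\gamma Dg_N<0$ at the leaves and $A_{U_*}=g_j>0$ at internal nodes. This policy sorts its own Q values in increasing order. It therefore solves the minimizing Bellman equation over $\Pi$ and is a worst restricted policy.

Let $\mu>0$ be the smallest absolute value of the differences in (a)–(c).

*The schedule.* A round consists of an epoch with $U=\emptyset$, then one epoch for each $U_v$ in increasing order of $v$, and finally an epoch with $U_*$. An epoch ends as soon as every pair has received total rate at least one during it and $\|Q_t-Q_U\|\le\mu/4$. If $T(m)=0$, we mix in uniform exploration with a positive weight that is constant in each round and tends to zero. We keep this weight small enough to change every $Q_U$ by at most $\mu/8$.

If an epoch lasted forever, soundness and Lemmas A.1 and A.2 would make $Q_t$ converge to a table within $\mu/8$ of $Q_U$, a contradiction. So every epoch ends w.p.1, and the rates are admissible. At every node, the difference between a good and a bad entry is at least $\mu/2$ once per round and at most $-\mu/2$ once per round. Both numbered assertions follow.

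*The lags.* It remains to obtain these rankings from earlier tables. Let $y_n$ be the end of the first epoch of round $n$. Let $i_n(u)$ be the end of that round's epoch $U_u$ if $u$ is internal, and of its epoch $U_*$ if $u$ is a leaf. At node $u$, the table $Q_{y_n}$ sorts upright and the table $Q_{i_n(u)}$ sorts inverted. Set $y_0=i_0(u)=0$; the tied table $Q_0$ permits either ranking.

Within a round, the epochs in which $u$ is inverted are consecutive and exclude the first epoch. In round $n\ge1$, let $d_t(u)$ equal $y_{n-1}$ before these epochs, $i_{n-1}(u)$ during them, and $y_n$ after them. If there are no such epochs, use $y_{n-1}$ throughout. Put $d_t(z)=t$. These times are nondecreasing, are at most $t$, and tend to infinity.

Finally, assume the additional conditions. Every pair is visited in each block of some fixed length, with conditional probability bounded below. By Azuma's inequality and the Borel–Cantelli lemma, for all large $t$ every pair is visited at least a constant times $t^\omega$ times in $[t,t+t^\omega]$. Its total rate there is thus bounded below by a positive constant. By Lemma A.2, a late epoch starting at $t$ lasts $O(t^\omega)$ steps. No lag reaches back beyond the previous round, which proves the bound. ∎

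This identifies the tolerable lag for the rates $(t+1)^{-\omega}$, $1/2<\omega<1$, in communicating MDPs with $T(m)>0$. Lags of $o(t^\omega)$ give $\eta=0$ and are harmless at every discount. Lags of $O(t^\omega)$ can be fatal as soon as $\gamma(1+D)>1$.

### 3.4. Nonconvergence of SARSA(0) under Periodic Re-Ranking

We now fix the entire algorithm. *Periodically re-ranked SARSA(0)* starts from $Q_0=0$ and uses deterministic nonincreasing rates $\alpha_t(s_t,a_t)=\alpha_t\in(0,1]$ with $\sum_t\alpha_t=\infty$. At the start of each epoch, it ranks the actions in all states by the current table, breaking ties by a fixed order on the actions. The epoch ends as soon as its rates have summed to at least $\tau$.

Assume that $T(1)>T(m)>0$. For square-summable rates and $\tau\le T(m)/T(1)$, Theorem 1 gives convergence in every communicating MDP. At the other extreme, exact evaluation between re-rankings would be policy iteration, which also converges. We show that intermediate values of $\tau$ can fail.

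**The MDP.** There is one good action, namely the last in the tie-breaking order. Thus $h=T(1)$ and $l=T(m)$. The states form three groups.

- A *room* has $M$ states, and entering it means moving to a uniformly random one of them. Every action in the room leads to the first state of the lock.
- A *lock* has states $1,\dots,n$. The good action advances one state, and from state $n$ it enters the corridor. A bad action pays $-1$ and enters the room.
- A *corridor* has $\Lambda$ states. Every action advances one state, and from the last state it enters the room.

All other payoffs are zero. Under any stationary policy, let $a$ be the cost of entering the room. A bad action in the lock costs $1+\gamma a$, and backward induction along the lock shows that the good action costs strictly less. So an upright lock gives a best restricted policy, and an inverted lock gives a worst one.

The mechanism is an echo. An inverted epoch raises the estimated cost of the room, and this rise travels backward through the entries of the corridor. We arrange for it to reach the lock just before the following upright epoch ends, so that the lock is inverted again.

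Put
$$\xi=l/320,\qquad\kappa=l\xi/10,\qquad\beta=\kappa/16 .$$
Choose $\theta\ge1$, and then $n$, so that with $c=l^{-n}$,
$$4e^{-l\theta/4}\le\beta\kappa/8,\qquad 2h^{-n}+2\le\beta\kappa c/8.\tag{4}$$
For large $M$, set
$$\Lambda=\lfloor(2\theta-\xi)M/m\rfloor,\qquad\gamma=\beta^{1/\Lambda},\qquad\tau=\theta M\Lambda .$$

Every restricted policy $\pi$ induces an irreducible chain on pairs, with stationary distribution $\nu_\pi$. Let $\Phi_\pi$ be the time-$\tau$ map of the mean dynamics
$$\dot Q(x)=\nu_\pi(x)\,[H_\pi Q(x)-Q(x)].\tag{5}$$

**LEMMA 2.** *For all sufficiently large $M$, the following holds for every $j\ge1$. Let $\pi^0,\dots,\pi^{j-1}$ be restricted policies whose locks are alternately inverted and upright, beginning with inverted. Put $\hat Q_j=\Phi_{\pi^{j-1}}\cdots\Phi_{\pi^0}(0)$. At every lock state, the good entry of $\hat Q_j$ minus any bad entry is at least $l^n/2$ if $j$ is odd, and at most $-l^n/2$ if $j$ is even.*

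**Proof:** Divide time by $M\Lambda$, so that epochs have length $\theta$. Equation (5) is the backward equation of a particle that moves through the pairs according to $\pi$ and leaves $x$ at rate $M\Lambda\nu_\pi(x)$. Hence $-\hat Q_j(x)$ is the expected cost of this particle, started at $x$, discounted by $\gamma$ per jump, and stopped at time $j\theta$. The particle meets the epochs in reverse order: it uses $\pi^{j-1}$ on $[0,\theta)$, then $\pi^{j-2}$, and so on.

*Rates.* Let $\rho=h$ in an upright epoch and $\rho=l$ in an inverted one. An attempt at the lock succeeds with probability $q=\rho^n$. Between successive entries to the corridor, the expected number of visits to a pair $(s,a)$ is

- $\pi(a|s)$ in the corridor,
- $\pi(a|s)/(qM)$ in the room,
- at least $l$ in the lock.

Such a cycle has mean length $\Lambda+O(1)$. The particle's rates are therefore these numbers multiplied by $M(1-o(1))$, where limits are taken as $M\to\infty$. This has three consequences.

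First, a corridor passage discounts by $\beta$, and its duration tends to $2\theta-\xi$ in probability. Indeed, its $\Lambda$ holding times have mean $(1+o(1))m/M$ and variance $O(M^{-2})$, and each epoch boundary disturbs only one of them, by $O(1/M)$ in expectation.

Second, a *stay* in the room and lock, up to the next entry to the corridor, includes at most $c$ failures in expectation. Every expected remaining cost is thus at most $c/(1-\beta)\le2c$.

Third, attempts leave the room at a rate in $[l/(2q),1/q]$. Successful attempts start at a rate in $[l/2,1]$. Failed attempts start at a rate of at most $c$, and of at least $lc/4$ in inverted epochs.

The number of attempts in a stay has a geometric tail independent of $M$, and each attempt lasts $O(1/M)$ in expectation. Consequently, time spent in the lock, discounting within a stay, and attempts that straddle an epoch boundary contribute only $o(1)$ to the estimates below. These estimates use only the particle's first three epochs and the bound $2c$. They are therefore uniform in $j$ and in the unspecified rankings.

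Suppose the particle enters the room with at least $\xi/2$ of an inverted epoch remaining. With probability at least $1-\xi$, it has no success in the next $\xi/2$ time units. For large $M$, its expected cost is therefore at least
$$(lc/4)(\xi/2)(1-\xi)-o(1)\ge\kappa c.\tag{6}$$

Let $a$ be the expected cost on entering the room at time zero. Let $b(s)$ be the expected cost on entering the corridor at time $s\in[0,\xi/4]$.

*Odd $j$.* The particle's first epoch is inverted. By (6), $a\ge\kappa c$, whereas $b(s)\le2\beta c$. Thus $b(s)\le a$.

*Even $j$.* The particle's epochs are upright, inverted, and then upright again unless it has stopped. A particle entering the corridor at time $s$ reaches the room during $[2\theta-5\xi/4,\,2\theta-\xi/2]$ with probability $1-o(1)$. By (6),
$$b(s)\ge\beta\kappa c-o(1).$$

To bound $a$, let $Y$ be the time of the first success. Up to $o(1)$, the cost splits as follows.

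- Failures of the first stay before time $\theta/2$ cost at most $h^{-n}$. The event $Y>\theta/2$ has probability at most $e^{-l\theta/4}$ and adds at most $2ce^{-l\theta/4}$.
- If $Y\le\theta/2$, the second stay begins between $2\theta-2\xi$ and $5\theta/2$. It begins before $2\theta$ only if $Y\le2\xi$, which has probability at most $2\xi$. Its part in the inverted epoch therefore contributes at most $\beta(2\xi)(2\xi c)$.
- The rest of the second stay starts with at least $\theta/2$ of upright time ahead, unless the particle has stopped. As before, it contributes at most $h^{-n}+2ce^{-l\theta/4}$.
- Costs after the second corridor passage contribute at most $2\beta^2c$.

Since $4\xi^2=2\beta=\kappa/8$, the inequalities (4) give
$$a+2\le2h^{-n}+2+4ce^{-l\theta/4}+4\beta\xi^2c+2\beta^2c+o(1)\le\beta\kappa c/2+o(1).$$
Thus $b(s)\ge a+2$ for large $M$.

*The lock entries.* Room entries change at speed at most $2c^2$. Entering the room at a time $o(1)$ therefore costs $a+o(1)$. At lock state $i$, a bad action then costs $1+a+o(1)$, and the good action costs
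$$\rho^{n-i}\,\tilde b+(1-\rho^{n-i})(1+a)+o(1),$$
where $\tilde b$ is an average of values $b(s)$. The good Q value minus a bad one is $\rho^{n-i}(1+a-\tilde b)+o(1)$. The two cases above, together with $\rho^{n-i}\ge l^n$, complete the proof. ∎

**THEOREM 4.** *Suppose that $T(1)>T(m)>0$, and fix a tie-breaking order. There are a finite communicating MDP, a discount $\gamma<1$, an interval $\tau$, and a constant $C$ with the following property. For every deterministic nonincreasing sequence $\alpha_t\in(0,1]$ with infinite sum, with probability at least $1-C\sum_t\alpha_t^2$, periodically re-ranked SARSA(0) alternates forever between a worst and a best restricted policy, and $Q_t$ has no limit.*

**Proof:** Fix $M$ as in Lemma 2. By taking $C\ge1$, we may assume that $\sum_t\alpha_t^2\le1$. In the particle representation, the initial table is weighted by $\gamma$ raised to the number of jumps. So each of the finitely many maps $\Phi_\pi$ is a maximum-norm contraction. Let $\chi<1$ be a common modulus, and put $\delta=(1-\chi)l^n/8$.

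Let epoch $j\ge0$ start at time $t_j$ and use the policy $\pi^j$. By Lemma A.3 and a union bound, with probability at least $1-C\sum_t\alpha_t^2$,
$$\|Q_{t_{j+1}}-\Phi_{\pi^j}Q_{t_j}\|\le\delta\quad\text{for all }j .$$
Define $\hat Q_j$ as in Lemma 2, from the policies actually used. On this event, $\|Q_{t_j}-\hat Q_j\|\le l^n/8$ for all $j$.

Tie-breaking inverts the lock in $\pi^0$. If $\pi^0,\dots,\pi^{j-1}$ alternate, then the differences in Lemma 2 have the same signs in $Q_{t_j}$ as in $\hat Q_j$, with absolute value at least $l^n/4$. Hence $\pi^j$ continues the alternation. Both claims follow by induction. ∎

For example, take $\epsilon$-greedy exploration with any $0<\epsilon<1$, and $\alpha_t=(t+t_*)^{-\omega}$ with $1/2<\omega\le1$. On the corresponding MDP, the probability of cycling forever tends to one as $t_*\to\infty$.

## 4. Conclusion

The GLIE and RRR convergence theorems extend to stale rankings exactly when $\gamma K(T,\eta)<1$. Exploration with full support thus has a benefit beyond coverage: it provides a tolerance to lag that does not vanish as the horizon grows. Some restriction on staleness is necessary even for a lookup table, $\epsilon$-greedy exploration, standard learning rates, and periodic re-ranking.

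Our threshold is exact over all admissible rates. For prescribed rates, we have matched it only when $\eta=1$, and the boundary case there is open. Theorem 4 uses a discount close to one and a long interval, so the exact threshold for periodic re-ranking also remains open.

## Appendix A. Stochastic-Approximation Estimates

The first two lemmas use the noise-splitting method of Tsitsiklis (1994). The third uses the Poisson-equation method of Benveniste et al. (1990).

### A.1. Vanishing Noise

**LEMMA A.1.** *Under any learning policy, suppose that $\sum_t\alpha_t^2(x)<\infty$ for all $x$ w.p.1. Then w.p.1, $Q_t$ is bounded, and $W_t(x)\to0$ for every $x$ with $\sum_t\alpha_t(x)=\infty$.*

**Proof:** Consider a scalar recursion $Z_{t+1}=(1-\alpha_t)Z_t+\alpha_t\psi_t$, where the $\psi_t$ are martingale differences whose conditional variances are bounded along almost every path. The series $\sum_t\alpha_t\psi_t$ converges w.p.1. Its tails $u_t=\sum_{k\ge t}\alpha_k\psi_k$ tend to zero and satisfy
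$$Z_{t+1}+u_{t+1}=(1-\alpha_t)(Z_t+u_t)+\alpha_tu_t .$$
So $Z_t$ is bounded, and it tends to zero if $\sum_t\alpha_t=\infty$.

Apply this entrywise with $\psi_t=r_t-R(s_t,a_t)$ and $Z_0=0$. By induction,
$$\|Q_t-Z_t\|\le\max\Big\{\|Q_0\|,\ \frac{\|R\|+\gamma\sup_k\|Z_k\|}{1-\gamma}\Big\}.$$
Hence $Q_t$ is bounded, and so are the conditional variances of $w_t$. Now apply the same fact with $\psi_t=w_t$. ∎

### A.2. Evaluation of a Fixed Policy

**LEMMA A.2.** *Suppose that $H_{\pi_k}Q^\circ=Q^\circ$ for $t\le k<t'$ and that $\|W_k\|\le\delta$ for $t\le k\le t'$. Suppose also that $[t,t')$ splits into $J$ intervals, in each of which every pair receives total rate at least one. Then*
$$\|Q_{t'}-Q^\circ\|\le\frac{\delta}{1-\gamma}+\Big(\gamma+\frac{1-\gamma}{e}\Big)^J\big(\|Q_t-Q^\circ\|+\delta\big).$$

**Proof:** Each entry of $Z_k=Q_k-W_k-Q^\circ$ is averaged with a target of absolute value at most $\gamma(\|Z_k\|+\delta)$. Put $z=\gamma\delta/(1-\gamma)$. Suppose that $\|Z_k\|\le z+y$ at the start of an interval, with $y\ge0$. This bound persists, and all targets are at most $z+\gamma y$ in absolute value. By the end of the interval, each starting entry retains weight at most $1/e$. So $y$ may be replaced by $(\gamma+(1-\gamma)/e)y$. Iterate, and add $\|W_{t'}\|\le\delta$. ∎

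### A.3. Averaging over One Epoch

**LEMMA A.3.** *In the setting of Section 3.4, let an epoch $[t_j,t_{j+1})$ use the policy $\pi$, and let $S\le1$ be the sum of its squared rates. Then*
$$\mathbb E\big\{\|Q_{t_{j+1}}-\Phi_\pi Q_{t_j}\|^2\,\big|\,\mathcal F_{t_j}\big\}\le C'S,$$
*where $C'$ depends only on the MDP, $T$, $\gamma$ and $\tau$.*

**Proof:** All tables lie in $[-1/(1-\gamma),0]$. Write $x_t=(s_t,a_t)$, let $\mathbf 1_x$ be the unit table at $x$, and put $f(Q,x)=[H_\pi Q(x)-Q(x)]\mathbf 1_x$. Then
$$Q_{t+1}-Q_t=\alpha_t\,[f(Q_t,x_t)+w_t\mathbf 1_{x_t}].$$
The stationary mean $\bar f(Q)$ of $f(Q,\cdot)$ is the vector field (5).

The transition matrix $P_\pi$ on pairs is finite and irreducible. So $f-\bar f=F-P_\pi F$ has a solution $F(Q,x)$ that is affine in $Q$. The difference $Q_{t+1}-Q_t-\alpha_t\bar f(Q_t)$ equals
$$\alpha_t\big[w_t\mathbf 1_{x_t}+F(Q_t,x_{t+1})-P_\pi F(Q_t,x_t)\big]+\alpha_t\big[F(Q_t,x_t)-F(Q_t,x_{t+1})\big].$$
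The first bracket is a bounded martingale difference. By Doob's inequality, the largest partial sum of the first terms has mean square $O(S)$. Summation by parts, with monotonicity of the rates and $\|Q_{t+1}-Q_t\|=O(\alpha_t)$, bounds the partial sums of the second terms by $O(\alpha_{t_j}+S)=O(\sqrt S)$.

The rates in the epoch sum to a number in $[\tau,\tau+\alpha_{t_j}]$. The discrete Gronwall inequality therefore places $Q_{t_{j+1}}$ within root-mean-square distance $O(\sqrt S)$ of the Euler approximation to (5). That approximation is within $O(S+\alpha_{t_j})=O(\sqrt S)$ of $\Phi_\pi Q_{t_j}$. There are finitely many restricted policies, so the constants are uniform. ∎
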